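# The Price of Coarsening in Inverse Propensity Weighting Is 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coarse IPW (CIPW) estimators, introduced by Kalavasis, Mehrotra, and Zampetakis, control extreme propensity scores by merging covariates. Merging is restrictive: every weight must be the inverse of a cell's propensity score, and both treatment arms must use the same cells. We determine what this restriction costs.

Suppose the expected outcomes are Lipschitz. For every covariate distribution, propensity score, and normalized weighting estimator, we show that some fractional CIPW estimator has at most $5/4$ times the worst-case bias, and at most $(5/4)^2$ times the worst-case variance plus $2/n$. The constant $5/4$ is sharp. No assumption is made on the dimension, the degree of overlap, or the location of outliers. On finite domains, a near-optimal partition can be found in polynomial time. Ordinary partitions suffice for atomless covariates, but they can be polynomially worse when there are atoms. Finally, we characterize the outcome classes for which coarsening estimates a counterfactual mean at a bounded price. They are the classes that are approximately closed under monotone contractions.

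## 1 Introduction

In an observational study, a unit with covariate $X$ is treated with probability $e(X)$, its *propensity score*, and only one of its outcomes $Y(1),Y(0)$ is recorded. The inverse propensity weighted (IPW) estimator recovers the average treatment effect $\tau=\mathbb E[Y(1)-Y(0)]$ by weighting treated units by $1/e(X)$ and controls by $1/(1-e(X))$. It is unbiased, but scores near 0 or 1 make its variance arbitrarily large. We compare two ways of trading this variance for bias.

**Approach I: Free weights.** One can replace the inverse scores by any two functions of $X$, chosen to optimize the worst-case error. The weights may be clipped, smoothed, or negative, and the two arms are treated separately.

**Approach II: Coarsening.** Kalavasis, Mehrotra, and Zampetakis [KMZ24] merge covariates into cells and run IPW on the cells. Their fractional version may split a covariate among several cells. They obtain strong error bounds when the expected outcomes are Lipschitz and the covariates with extreme scores, the *outliers*, are sparse and lie in a few well-separated balls.

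A CIPW estimator retains the interpretation of a stratified study, but it has much less freedom than a weighting estimator. The bounds in [KMZ24] do not say whether this loss of freedom matters on a given instance.

> **Q1.** How much worse can the best CIPW estimator be than the best weighting estimator on the same instance?

The answer may depend on what is known about the outcomes.

> **Q2.** For which classes of outcome functions is the loss bounded?

### 1.1 Our Main Result: Coarsening Costs a Factor of 5/4

Write $B$ for the worst-case bias of an estimator over Lipschitz outcomes, and $V/n$ for its worst-case variance with $n$ samples. Call weights *normalized* if they are unbiased whenever the expected outcomes do not depend on $X$.

**Informal Theorem 1.1.** *For every finite covariate distribution, propensity score, and normalized weights $w$, there is a fractional partition $\mathcal S$ with*

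$$B(\mathcal S)\le \tfrac54 B(w)\qquad\text{and}\qquad V(\mathcal S)\le \tfrac{25}{16}V(w)+2 .$$

*Each cell contains at most two covariates, and no sample is discarded. Conversely, on some instances every CIPW estimator has worst-case root-mean-squared error (RMSE) at least $5/4-o(1)$ times that of a normalized weighting estimator.*

The formal statements are Theorems 4.1 and 5.1. The comparison holds along the entire bias–variance frontier. Hence it also applies to confidence intervals of half-length $B+c\sqrt{V/n}$, which coarsening lengthens by at most 25% plus $O(c/\sqrt n)$. The additive terms are negligible whenever the variance is of larger order than $1/n$, which is the regime that motivates coarsening.

| | [KMZ24] | This work |
|---|---|---|
| Outliers | sparse and isolated | arbitrary |
| Benchmark | a worst-case lower bound | best normalized weights on each instance |
| Constant | unspecified | $5/4$, sharp |
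| Propensity scores | may be inaccurate | exact |

### 1.2 Other Contributions

**A characterization.** Theorem 8.1 answers Q2 for the counterfactual mean $\mathbb E[Y(1)]$. Let $\Gamma$ be the factor to which an outcome class is closed under composition with monotone 1-Lipschitz maps. The price of coarsening then lies between $\sqrt\Gamma/2$ and $5\Gamma/4$. It is at most $5/4$ for total-variation and first-order Sobolev classes, and it is unbounded under second-order smoothness.

**The need for fractional partitions.** Fractional partitions appear in [KMZ24] as a way to improve an error bound. We show that they are strictly more powerful. On a three-point instance they achieve RMSE $O(n^{-2/5})$, whereas every ordinary partition has RMSE $\Omega(n^{-1/5})$ (Theorem 5.2). For atomless covariates, ordinary partitions achieve the factor $5/4$ (Theorem 7.1).

**Computational complexity.** When the expected outcomes are part of the input, the minimum RMSE of a CIPW estimator is NP-hard to approximate even within an exponential factor [KMZ24]. The worst case over Lipschitz outcomes behaves differently: one convex program essentially attains the factor $5/4$ (Theorem 7.2).

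**Comparison with all estimators.** Combined with a standard two-point argument, our theorem puts the best CIPW estimator within a factor 9 of the minimax RMSE, on every finite instance where that RMSE is at most $1/10$ (Corollary 7.3).

### 1.3 Related Work

*Subclassification* goes back to Cochran [Coc68] and Rosenbaum and Rubin [RR84]. Rosenbaum [Ros91] showed that full matching is an optimal subclassification for within-stratum distance. Wang and Zhou [WZ16] proved root-$n$ consistency with a growing number of strata, under regularity conditions. Clivio et al. [CDF+26] optimize overlap among representations that introduce no confounding bias, and Ou and Nabi [ON26] study the bias caused by discretization. To our knowledge, no earlier work compares the best coarsening with the best weights on every instance.

*Minimax linear estimation* supplies our benchmark [Don94]. Armstrong and Kolesár [AK21] and Kallus [Kal20] compute optimal weights conditional on the realized treatments. Under Lipschitzness, the weights in [AK21] can be read as matching with a variable number of matches. Mou et al. [MDWB23] obtain instance-optimal bounds without overlap for kernel classes. These estimators need not arise from a partition. Corollary 7.3 follows the modulus-of-continuity method of this literature, and its new ingredient is the passage from weights to cells. The closest analogue of Q1 that we know is the comparison of truncation with linear shrinkage in the Gaussian sequence model [DLM90].

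*Information design* also optimizes over decompositions of a distribution into a mixture. Lemma 3.1 is a form of its concavification duality [KG11, DK24], and two-point components are prominent in [KCW25]. Our potentials use McShane's extension formula [McS34]. Closure under contractions comes from the theory of Dirichlet spaces [BD59].

## 2 Preliminaries

**Causal inference setup.** A *design* consists of a covariate distribution $P$ on $\mathcal X$ and a score $e\colon\mathcal X\to(0,1)$. Unless stated otherwise, $\mathcal X$ is finite and $P$ has full support. Write $e_1=e$ and $e_0=1-e$. Outcomes lie in $[-1,1]$ and are independent of the treatment $T$ given $X$. We observe $n$ independent samples $(x_i,y_i,t_i)$ of $(X,Y(T),T)$. Let $\mu_t(x)=\mathbb E[Y(t)\mid X=x]$. Expectations of functions on $\mathcal X$ are taken under $P$.

**Outcome model.** Fix a nonempty compact convex set $\mathcal M$ of pseudometrics on $\mathcal X$, each bounded by 2. We assume $(\mu_1,\mu_0)\in\mathcal G$, where $\mathcal G$ consists of the pairs of $[-1,1]$-valued functions that are 1-Lipschitz for a common $d\in\mathcal M$.

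The *$L$-Lipschitz model* of [KMZ24] is $\mathcal M=\{\min(2,L\|x-y\|)\}$. Bounding the sum of $d$ over the edges of a graph gives a total-variation model. The set $\mathcal G$ is compact, convex, and invariant under a sign change of either function. We write $R(\hat\tau)$ for the worst-case RMSE of an estimator $\hat\tau$ over the outcome model, with the design fixed.

**Weighting estimators.** For real functions $w=(w_1,w_0)$, define

$$\tau_w=\frac1n\sum_i\big(t_iy_iw_1(x_i)-(1-t_i)y_iw_0(x_i)\big),\qquad I_t(w,f)=\mathbb E[f\,(1-e_tw_t)] .$$

Then $\tau-\mathbb E\tau_w=I_1(w,\mu_1)-I_0(w,\mu_0)$. The worst-case bias is $B(w)$ and the worst-case variance is $V(w)/n$, where

$$B(w)=\max_{f\in\mathcal G}\big(I_1(w,f_1)+I_0(w,f_0)\big),\qquad V(w)=\mathbb E[e_1w_1^2+e_0w_0^2].$$

The worst-case variance is attained when the outcomes are uniform signs.

The weights are *normalized* if $\mathbb E[e_tw_t]=1$ for both $t$. In that case $V(w)\ge4$ by Cauchy–Schwarz, and $I_t(w,\cdot)$ vanishes on constants. Since every $d\in\mathcal M$ is at most 2, shifting and scaling gives

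$$I_1(w,g_1)+I_0(w,g_0)\le c\,B(w)\quad\text{whenever $g_1,g_0$ are $c$-Lipschitz for some }d\in\mathcal M. \tag{1}$$

**CIPW estimators [KMZ24].** A *fractional partition* $\mathcal S$ is a finite family of cells $S$, with functions $\pi_S\colon\mathcal X\to[0,1]$ that sum to 1. It is *ordinary* if these functions are indicators. Put $P(S)=\mathbb E\pi_S$ and $e(S)=\mathbb E[e\pi_S]/P(S)$. Each sample independently receives a cell $S_i$ with probabilities $\pi_S(x_i)$, and

$$\tau_{\mathcal S}=\frac1n\sum_i\left(\frac{t_iy_i}{e(S_i)}-\frac{(1-t_i)y_i}{1-e(S_i)}\right).$$

This estimator has the same mean as $\tau_{\bar w}$, for the normalized weights $\bar w_t=\sum_S\pi_S/e_t(S)$. Its worst-case bias and variance are $B(\mathcal S)$ and $V(\mathcal S)/n$, where

$$B(\mathcal S)=B(\bar w),\qquad V(\mathcal S)=\sum_S\frac{P(S)}{e(S)(1-e(S))}\ \ge\ V(\bar w).$$

The inequality is Jensen's.

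The definition in [KMZ24] also allows a *null cell*. Its samples are dropped and the remaining terms are averaged, and we take the estimate to be 0 if none remain. The lower bounds in Section 5 allow a null cell. Elsewhere there is none.

**From bias and variance to RMSE.** For $\tau_w$ and $\tau_{\mathcal S}$ we have $R^2\le B^2+V/n$. Conversely, suppose $R(\tau_w)\le2$, and take sign-valued outcomes that attain the bias $B(w)$. Each summand has second moment $V(w)$ and mean at most 4 in absolute value, so

$$B(w)^2+V(w)/n\le R(\tau_w)^2+16/n. \tag{2}$$

## 3 Pair Partitions and Their Duality

A fractional partition is the same as a decomposition $P=\sum_SP(S)\,q_S$ into distributions, through $\pi_S=P(S)q_S/P$. Let $\mathcal Q$ be the compact set of distributions supported on at most two points. A *pair partition* has every $q_S$ in $\mathcal Q$. For a function $v$ on $\mathcal Q$, write $v(\mathcal S)=\sum_SP(S)v(q_S)$.

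Suppose $q\in\mathcal Q$ is supported on $\{x,y\}$, with $e(x)\le e(y)$. Let $z=z(q)=\mathbb E_qe$ and

$$c(q)=q(x)(z-e(x))=q(y)(e(y)-z).$$

For a point mass, $c(q)=0$. Per unit of mass, the cell contributes

$$\frac{c(q)}{z}\big(f_1(x)-f_1(y)\big)\ \text{ to }I_1(\bar w,f_1),\qquad \frac{c(q)}{1-z}\big(f_0(y)-f_0(x)\big)\ \text{ to }I_0(\bar w,f_0). \tag{3}$$

Hence every pair partition satisfies

$$B(\mathcal S)\le\max_{d\in\mathcal M}J_d(\mathcal S),\qquad\text{where}\quad J_d(q)=\frac{c(q)\,d(x,y)}{z(1-z)}. \tag{4}$$

**Lemma 3.1 (Duality).** *Let $\mathcal A$ be a nonempty compact convex set in a finite-dimensional space. Let $v(q)$ and $b(q,\alpha)$ be continuous in $q\in\mathcal Q$, with $b$ linear in $\alpha$ and zero on point masses. Fix $\nu\in\mathbb R$ and $\beta\ge0$. Suppose that for all $\alpha\in\mathcal A$, $\lambda\ge0$, and $H\colon\mathcal X\to\mathbb R$,*

$$\Big(\mathbb E_qH\le v(q)+\lambda b(q,\alpha)\ \text{ for all }q\in\mathcal Q\Big)\quad\Longrightarrow\quad \mathbb EH\le\nu+\lambda\beta. \tag{5}$$

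*Then some pair partition has $v(\mathcal S)\le\nu$ and $\max_{\alpha\in\mathcal A} b(\mathcal S,\alpha)\le\beta$.*

*Proof.* The convex hull of $\{(q,v(q),b(q,\cdot)):q\in\mathcal Q\}$ is compact. Let $\mathcal K_p$ be its slice at first coordinate $p$. The points of $\mathcal K_P$ are exactly the values $(v(\mathcal S),b(\mathcal S,\cdot))$ of pair partitions.

Fix $\alpha$ and $\lambda$. The function $\Lambda(p)=\min_{(v,b)\in\mathcal K_p}(v+\lambda b(\alpha))$ is finite and convex on the simplex. It has a supporting affine function at the interior point $P$, which can be written as $p\mapsto\mathbb E_pH$. This $H$ satisfies the premise of (5), so $\Lambda(P)\le\nu+\lambda\beta$.

It follows that, for all $\theta\in[0,1]$ and $\alpha\in\mathcal A$,

$$\min_{(v,b)\in\mathcal K_P}\big[(1-\theta)(v-\nu)+b(\theta\alpha)-\theta\beta\big]\le0 .$$

For $\theta=1$, use the partition into point masses. The bracket is affine in $(v,b)$ and affine in $(\theta,\theta\alpha)$, and both range over compact convex sets. By the minimax theorem, one point of $\mathcal K_P$ works for all $\theta$ and $\alpha$. Now take $\theta=0$ and $\theta=1$. ∎

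## 4 Main Result and Overview of Its Proof

**Theorem 4.1 (Main Result).** *For every design, outcome model $\mathcal M$, and normalized $w$, there is a pair partition $\mathcal S$ with*

$$B(\mathcal S)\le\max_{d\in\mathcal M}J_d(\mathcal S)\le\tfrac54B(w)\qquad\text{and}\qquad V(\mathcal S)\le\tfrac{25}{16}V(w)+2 .$$

*In particular, if $R(\tau_w)\le2$, then $R(\tau_{\mathcal S})^2\le\frac{25}{16}R(\tau_w)^2+\frac{27}{n}$.*

The proof appears in Section 6.

### 4.1 Technical Overview

**One outlier.** Suppose a weighting estimator keeps a fraction $s$ of an outlier's IPW weight. It pays a fraction $s^2$ of the outlier's variance and a fraction $1-s$ of the bias of removing it. A CIPW estimator that leaves a fraction $s'$ of the outlier unmerged pays the fractions $s'$ and $1-s'$. So shrinking reduces the variance quadratically, while splitting reduces it only linearly.

Allowing $5/4$ times the bias permits $s'=\max\{0,\frac54s-\frac14\}$. This is at most $\frac{25}{16}s^2$, because $(\frac54s-\frac12)^2\ge0$, with equality at $s=2/5$.

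**Many outliers and two arms.** In general, outliers compete for the same neighbors. Moreover, by (3), a merge made for one arm also biases the other. We handle both effects in the dual. By Lemma 3.1, an obstruction to coarsening is a function $H$ on the covariates. An obstruction to weighting is a pair of Lipschitz functions, one per arm. Lemma 6.1 converts the first kind into the second. It places a cone over each point where $H$ is large, and most of the work concerns points that lie under cones of both arms.

### Additional Remarks

*Unknown $P$.* Condition on $x_1,\dots,x_n$ and let $P$ be their empirical distribution. The formulas for $B$ and $V$ remain valid for the target $\frac1n\sum_i(\mu_1-\mu_0)(x_i)$, which is within $2/\sqrt n$ of $\tau$ in root mean square. Theorems 4.1 and 7.2 then give a data-dependent estimator that uses only the sampled covariates and their scores. Its benchmark is the best weighting of the empirical design, which can be worse than the best weighting for a known population.

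*Scope.* We treat exact propensity scores. Weights that depend on the realized treatments are covered by Corollary 7.3, with a larger constant. We do not know whether the additive 2 can be removed. Since $V(w)\ge4$, we always have $V(\mathcal S)\le\frac{33}{16}V(w)$.

## 5 Formal Statements and Proofs of Lower Bounds

Both results use the 1-Lipschitz model on $\mathbb R$, allow a null cell, and let $n\to\infty$.

### 5.1 The Constant 5/4 Is Sharp

**Theorem 5.1.** *Let $a=n^{-1/4}$. There is a two-point design with normalized weights $w$ such that $R(\tau_w)^2\le\frac35a^2+O(1/n)$, while every fractional CIPW estimator has $R^2\ge\frac{15}{16}a^2-1/n$.*

The ratio of the two bounds tends to $25/16$.

*Proof.* Let $\mathcal X=\{0,1\}$, with $P(0)=a$, $e(0)=2/(3an)$, and $e(1)=1/2$. Set $w_0=1/e_0$ and $w_1(0)=2/(5e(0))$, and choose $w_1(1)=O(1)$ to normalize. Then $B(w)=\frac35a$ and $V(w)/n=\frac6{25}a^2+O(1/n)$. This proves the first bound.

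For the second, take sign-valued outcomes with $\mu_1=\mathbf 1_{\{0\}}$ and $\mu_0=0$, so that $\tau=a$. If no sample is retained, the squared error is $a^2$. Otherwise, condition on the number $n'\in[1,n]$ of retained samples, and let $P'$ be the law of one retained sample. Its summand has mean

$$m=\sum_SP'(S,\,X=0)\,\frac{e(0)}{e(S)}\in[0,1].$$

Its second moment is at least $\sum_SP'(S)/e(S)\ge m/e(0)=\frac32anm$. The conditional mean squared error is therefore at least

$$(a-m)^2+\tfrac32am-\tfrac1n=\big(m-\tfrac a4\big)^2+\tfrac{15}{16}a^2-\tfrac1n .\qquad∎$$

The same proof applies if the two atoms are spread uniformly over $[-1/n,0]$ and $[1,1+1/n]$. Thus the constant is also sharp for atomless designs.

### 5.2 Ordinary Partitions Can Be Polynomially Worse

**Theorem 5.2.** *There is a three-point design on which some pair partition has $R=O(n^{-2/5})$ and every ordinary partition has $R=\Omega(n^{-1/5})$.*

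*Proof.* Let $a=n^{-1/5}$ and use the following design.

| Point | $x=0$ | $y=a$ | $u=1$ |
|---|---|---|---|
| Mass | $a$ | $1/2$ | $1/2-a$ |
| Score | $1/n$ | $1-a$ | $1/2$ |

The weights $w_1=(0,\frac{1+2a}{1-a},2)$ and $w_0=1/e_0$ are normalized. They have $B(w)=a^2$ and $V(w)=O(1/a)$, so Theorem 4.1 gives $R=O(a^2)$.

Now fix an ordinary partition. If every point is null, then $R=\Omega(1)$. Otherwise some sample is retained with probability at least $1/2$, and we condition on this event.

- **Case A ($\{x\}$ is a non-null cell).** With uniform-sign outcomes, the variance is at least $a/(ne(x))=a$.

- **Case B ($\{x,y\}$ and $\{u\}$ are non-null cells).** Take $\mu_1=0$ and $\mu_0=a\mathbf 1_{\{x\}}$, so that $\tau=-a^2$. The point $x$ supplies a fraction $2/3-o(1)$ of the controls in its cell. Hence the estimator has mean $-(1/3+o(1))a$.

- **Case C (all other partitions).** Take $\mu_1=\frac12\mathbf 1_{\{u\}}$ and $\mu_0=0$, so that $2\tau=\frac12-a$. Twice the mean of the estimator is
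  - $0$, if $u$ is null;
  - $1-o(1)$, if $y$ is null and $u$ is not;
  - $\frac13+o(1)$, if $y$ and $u$ share a non-null cell;
  - $(\frac12-a)/(1-a)$, if they lie in different non-null cells and $x$ is null;
  - $\frac12-O(a/n)$, if the non-null cells are $\{x,u\}$ and $\{y\}$.

  Each of these differs from $2\tau$ by $\Omega(a)$. ∎

## 6 Proof of the Main Result

Let $\phi_p(a)=2a-pa^2$. This function increases for $a\le1/p$ and decreases afterwards. Completing the square gives

$$\phi_p(a)\ge\tfrac{16}{25p}\qquad\text{if }pa\in[\tfrac25,\tfrac85], \tag{6}$$

$$\phi_p(a)\le2a(1-pb)+pb^2\qquad\text{for all }a,b\in\mathbb R. \tag{7}$$

Define

$$\Phi_p(a,b)=\phi_p(a)+\phi_{1-p}(b),\qquad A(z)=\tfrac{16}{25}\Big(\tfrac1z+\tfrac1{1-z}-2\Big).$$

Note that $\Phi_p(a,2)=\phi_p(a)+4p$ is affine in $p$, and that $\Phi_p(2,2)=4$.

**Lemma 6.1 (Lipschitz Potentials).** *Let $\delta$ be a pseudometric. Suppose $K\colon\mathcal X\to\mathbb R$ satisfies*

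$$\mathbb E_qK\le A(z(q))+\tfrac85J_\delta(q)\qquad\text{for all }q\in\mathcal Q. \tag{8}$$

*Then there are functions $g_1,g_0$, both 1-Lipschitz for $\delta$, such that $K(y)\le\Phi_{e(y)}(g_1(y),g_0(y))$ for every $y$.*

*Proof.* Replacing $e$ by $1-e$ preserves (8) and swaps the arms, so each step below has a mirror image. On point masses, (8) says that $K(x)\le A(e(x))$.

***Step 1 (Construction).*** We have $A<4$ on $[\frac15,\frac45]$. So the set $\{K>4\}$ splits into a part $X_1$ where $e<\frac15$ and a part $X_0$ where $e>\frac45$.

Let $x\in X_1$ and $p=e(x)$. Then

$$\Phi_p(2,2)<K(x)\le A(p)\le\tfrac{16}{25p}\le\Phi_p\big(\tfrac2{5p},2\big).$$

By continuity, there is $r(x)\in(2,\frac2{5p}]$ with $K(x)=\Phi_p(r(x),2)$. Define $r$ on $X_0$ symmetrically, and set

$$g_t(y)=\max\Big\{2,\ \max_{x\in X_t}\big(r(x)-\delta(x,y)\big)\Big\}.$$

Both functions are 1-Lipschitz, and $g_t\ge r$ on $X_t$.

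***Step 2 (A bound under one cone).*** Fix $y$ and write $p=e(y)$, $g=g_1(y)$, and $s=pg$. Suppose that $g>2$ and $s\ge\frac85$. Let $x\in X_1$ attain the maximum defining $g_1(y)$, and put $\ell=\delta(x,y)$. We claim that

$$K(y)\le\Phi_p(g,2)-\ell\big(s-\tfrac25-\tfrac65p\big)-\tfrac25s. \tag{9}$$

Since $s-\frac25-\frac65p\ge0$, this implies in particular that $K(y)\le\Phi_p(g,2)$.

Put $r=r(x)=g+\ell$ and $z=\frac8{5r}$. Then $e(x)<z\le p$ and $z<\frac45$. The latter gives

$$A(z)=\tfrac{16}{25}\Big(\tfrac1z+\tfrac z{1-z}-1\Big)\le\tfrac25r+4z-\tfrac{16}{25}=\Phi_z(r,2)-\tfrac{16}{25}.$$

Let $q$ be the distribution on $\{x,y\}$ with score $z$. It satisfies $0<q(y)=\frac{z-e(x)}{p-e(x)}\le\frac zp$. Since $\Phi$ is affine in the score,

$$\Phi_z(r,2)=q(x)K(x)+q(y)\Phi_p(r,2).$$

Substitute the last two displays into (8), cancel $q(x)K(x)$, and divide by $q(y)$. Using $c(q)=q(y)(p-z)$, we obtain

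$$K(y)\le\Phi_p(r,2)-\frac{16}{25}\cdot\frac pz+r\ell\,\frac{p-z}{1-z}.$$

The three terms satisfy

$$\begin{aligned}
\Phi_p(r,2)&=\Phi_p(g,2)+\ell\,(2-pr-s),\\
\tfrac{16}{25}\cdot\tfrac pz&=\tfrac25s+\tfrac25p\ell,\\
r\ell\,\tfrac{p-z}{1-z}&\le r\ell\,\big(p-z(1-p)\big)=\ell\,\big(pr-\tfrac85(1-p)\big).
\end{aligned}$$

Combining them proves (9).

***Step 3 (Cones of one arm miss the peaks of the other).*** Suppose that $y\in X_0$ and $g_1(y)>2$. Then $p=e(y)>\frac45$, so Step 2 applies. As $\phi_p$ decreases on $[2,\infty)$,

$$K(y)\le\Phi_p(g_1(y),2)\le\Phi_p(2,2)=4.$$

This contradicts $y\in X_0$. Hence $g_1=2$ on $X_0$, and symmetrically $g_0=2$ on $X_1$.

***Step 4 (The pointwise inequality).*** Fix $y$, and abbreviate $p=e(y)$ and $g_t=g_t(y)$. Let $s_1=pg_1$ and $s_0=(1-p)g_0$. By symmetry, assume $s_1\ge s_0$.

- **Case A ($s_1\le\frac85$).** Then $p\le\frac45$, so $s_0\ge2(1-p)\ge\frac25$. Thus (6) applies to both arms, and $\Phi_p(g_1,g_0)\ge A(p)\ge K(y)$.

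- **Case B ($s_1>\frac85$ and $g_1>2$).** Take $x$ and $\ell$ as in Step 2, and let $\Delta=g_0-2\ge0$. The control potential equals 2 at $x$ by Step 3, so Lipschitzness gives $\Delta\le\ell$. Also,
 $$\Phi_p(g_1,2)-\Phi_p(g_1,g_0)=\Delta(s_0-2p).$$
 Inequality (9) remains true with $\Delta$ in place of $\ell$. Therefore
 $$\begin{aligned}K(y)-\Phi_p(g_1,g_0)&\le\Delta\big(s_0-s_1+\tfrac25(1-2p)\big)-\tfrac25s_1\\&\le\tfrac25(1-p)\Delta-\tfrac25s_1\ \le\ \tfrac25(s_0-s_1)\ \le\ 0 .\end{aligned}$$

- **Case C ($s_1>\frac85$ and $g_1=2$).** Here $p>\frac45$, so $y\notin X_1$.
  - If $s_0\ge\frac85$, then $g_0>2$, and the mirror image of Step 2 gives the claim.
  - If $s_0\in[\frac25,\frac85]$, then (6) gives $\Phi_p(2,g_0)\ge\frac{16}{25(1-p)}\ge A(p)\ge K(y)$.
  - If $s_0<\frac25$, then $b\mapsto\Phi_p(2,b)$ increases on $[2,g_0]$. It is at least $K(y)$ at $b=2$ if $y\notin X_0$, and at $b=r(y)\le g_0$ if $y\in X_0$. ∎

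*Proof of Theorem 4.1.* We apply Lemma 3.1 with

$$\mathcal A=\mathcal M,\qquad v(q)=\tfrac1{z(1-z)},\qquad b(q,d)=J_d(q),\qquad \nu=\tfrac{25}{16}V(w)+2,\qquad \beta=\tfrac54B(w).$$

Let $H,\lambda,d$ satisfy the premise of (5). Then $K=\frac{16}{25}(H-2)$ satisfies (8) with $\delta=\frac25\lambda d$. Let $g_1,g_0$ be the potentials from Lemma 6.1. By (7) and then (1),

$$\mathbb EK\le\sum_{t}\mathbb E\,\phi_{e_t}(g_t)\le V(w)+2\sum_tI_t(w,g_t)\le V(w)+\tfrac45\lambda B(w).$$

Equivalently, $\mathbb EH\le\nu+\lambda\beta$. Lemma 3.1 and (4) now give the partition, and (2) gives the RMSE bound. ∎

## 7 Consequences of the Main Result

### 7.1 Continuous Covariates

**Theorem 7.1.** *Consider the $L$-Lipschitz model with any Borel distribution $P$ on $\mathbb R^k$ and any measurable score. Let $w$ be normalized with $V(w)<\infty$, and let $\eta>0$. Then some fractional partition has $B(\mathcal S)\le\frac54B(w)+\eta$ and $V(\mathcal S)\le\frac{25}{16}V(w)+2$. If $P$ is atomless, the partition can be taken to be ordinary.*

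*Proof.* Fix $\xi>0$. Up to a set of measure zero, divide $\mathbb R^k$ into finitely many sets $U_j$ of positive mass. We can arrange that all have $d$-diameter at most $\xi$, except possibly one of mass at most $\xi^2$.

Let $\sigma$ map each $U_j$ to a point $u_j\in U_j$. For $f\in\mathcal G$ we have $\mathbb E(f_t-f_t\circ\sigma)^2\le5\xi^2$. By Cauchy–Schwarz, any weights $w'$ satisfy

$$|I_t(w',f_t)-I_t(w',f_t\circ\sigma)|\le\sqrt5\,\xi\,\big(1+\sqrt{V(w')}\big). \tag{10}$$

Give $u_j$ the mass $P(U_j)$, the score $\mathbb E[e\mid U_j]$, and the weights $\mathbb E[w_t(X)\mid X\in U_j,T=t]$. These finite weights are normalized, and by Jensen's inequality their $V$ is at most $V(w)$. Bounded Lipschitz functions on $\{u_j\}$ extend to $\mathbb R^k$ with the same bounds [McS34]. So by (10), the finite weights have bias at most $B(w)+O(\xi\sqrt{V(w)})$.

Apply Theorem 4.1 to the finite design, and lift the partition as $\pi_S\circ\sigma$. If $P$ is atomless, use Lyapunov's convexity theorem instead. It splits each $U_j$ into pieces that carry the fractions $\pi_S(u_j)$ of both measures $P$ and $e\,dP$, and we put each piece in its cell $S$.

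Either lift preserves $P(S)$, $e(S)$, and the value of $I_t$ on functions $f_t\circ\sigma$. Hence $V(\mathcal S)$ is unchanged. By (10) applied to $\bar w$, the bias grows by $O(\xi\sqrt{V(w)})$. It remains to take $\xi$ small. ∎

### 7.2 An Efficient Algorithm

**Theorem 7.2.** *Let $\mathcal M=\{d\}$. Given rational $P,e,d$, the sample size $n$, and $\eta\in(0,1]$, one can find a pair partition with*

$$R(\tau_{\mathcal S})^2\le(1+\eta)\left[\frac{25}{16}\min_{w\ \mathrm{normalized}}\Big(B(w)^2+\frac{V(w)}n\Big)+\frac2n\right]$$

*in time polynomial in the input length and $1/\eta$.*

*Proof.* Let $Z$ consist of the scores $e(x)$, together with the points of $[\min e,\max e]$ whose odds $z/(1-z)$ are integer powers of $1+\eta$. Allow as cells the point masses and the two-point distributions with $e(x)<e(y)$ and $z(q)\in Z$. There are polynomially many such cells, each of polynomial bit length.

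The algorithm minimizes $J_d(\mathcal S)^2+V(\mathcal S)/n$ over cell masses $P(S)\ge0$, subject to $\sum_SP(S)q_S=P$. This is a convex quadratic program, so it is solvable in polynomial time [KTK80].

It remains to round the partition from Theorem 4.1 to these cells. A cell whose two points have equal scores splits into point masses at no cost. Any other cell is a mixture of the two allowed cells on the same points whose scores are adjacent to its own.

This split multiplies $\frac1{z(1-z)}=2+\frac z{1-z}+\frac{1-z}z$ by at most $1+\eta$. It does not increase $J_d$, because $J_d(q)$ is a nonnegative multiple of

$$\frac{(z-e(x))(e(y)-z)}{z(1-z)}=1-\frac{e(x)e(y)}z-\frac{(1-e(x))(1-e(y))}{1-z},$$

which is concave in $z$. ∎

### 7.3 Comparison with All Estimators

Let $R^\star$ be the infimum of $R$ over all estimators, which may use $P$, $e$, and $\mathcal M$.

**Corollary 7.3.** *If $R^\star\le1/10$, then some pair partition has $R(\tau_{\mathcal S})\le9R^\star$.*

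*Proof.* For pairs of functions, put $\theta(f)=\mathbb E[f_1+f_0]$ and $\langle f,g\rangle=\mathbb E[e_1f_1g_1+e_0f_0g_0]$, with norm $\|\cdot\|$. Define

$$\rho^2=\max_{f\in\mathcal G}\frac{\theta(f)^2}{1+n\|f\|^2}=\max_{s\ge0,\ g\in s\mathcal G}\big(2\theta(g)-s^2-n\|g\|^2\big).$$

***Step 1 ($\rho\le2.6R^\star$).*** Take a maximizer $f$ and set $\gamma^2=1/(1+3n\|f\|^2)$. Consider sign-valued outcomes with means $\pm\gamma(f_1,-f_0)$, and let $p_\pm$ be the laws of the data. The two effects are $\pm\gamma\theta(f)$.

The Hellinger affinity of one sample is $\mathbb E\sqrt{1-\gamma^2f_T(X)^2}\ge1-\gamma^2\|f\|^2$. Hence $\sum\sqrt{p_+p_-}\ge2/3$. Computing the Bayes risk under the uniform prior and applying Cauchy–Schwarz gives

$$(R^\star)^2\ge\gamma^2\theta(f)^2\sum\frac{2p_+p_-}{p_++p_-}\ge\frac49\gamma^2\theta(f)^2\ge\frac4{27}\rho^2 .$$

***Step 2 (Weights attaining $\rho$).*** Let $(s^\star,g^\star)$ attain the second maximum, and set $w=ng^\star$. Then

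$$B(w)^2=\max_{s\ge0,\ g\in s\mathcal G}\big(2\theta(g)-2\langle w,g\rangle-s^2\big).$$

This concave objective has the same gradient at $(s^\star,g^\star)$ as the one defining $\rho^2$, and the same convex domain. So it is also maximized there, which gives $B(w)^2+V(w)/n=\rho^2$.

***Step 3 (Normalizing and coarsening).*** Let $\kappa_t=\mathbb E[e_tw_t]$. Constant outcomes show that $|1-\kappa_1|+|1-\kappa_0|\le B(w)\le0.26$. The normalized weights $w'_t=w_t/\kappa_t$ satisfy

$$\kappa_tI_t(w',f_t)=I_t(w,f_t)-(1-\kappa_t)\mathbb Ef_t .$$

Hence $B(w')\le2B(w)/0.74$ and $V(w')\le V(w)/0.74^2$. Theorem 4.1, with $V(\mathcal S)\le\frac{33}{16}V(w')$, yields $R(\tau_{\mathcal S})\le2.5\rho/0.74\le9R^\star$. ∎

## 8 Characterization of Outcome Classes with a Bounded Price

We now estimate $\mathbb E[Y(1)]$, with $\mu_1$ in an arbitrary nonempty compact convex symmetric class $\mathcal F\subseteq[-1,1]^{\mathcal X}$. Only treated units are weighted, so $w$ is a single function with $\mathbb E[ew]=1$. Define

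$$B_1(w)=\max_{f\in\mathcal F}I_1(w,f),\quad V_1(w)=\mathbb E[ew^2],\quad B_1(\mathcal S)=B_1(\bar w_1),\quad V_1(\mathcal S)=\sum_S\frac{P(S)}{e(S)} .$$

**Definition.** Let $C,\Gamma\ge1$.

- $\mathcal F$ is *$C$-coarsenable* if, for every design on $\mathcal X$ and every normalized $w$, some fractional partition has $B_1(\mathcal S)\le CB_1(w)$ and $V_1(\mathcal S)\le C^2V_1(w)$.
- $\mathcal F$ is *$\Gamma$-stable* if, for every $f\in\mathcal F$ and every nondecreasing 1-Lipschitz $\varphi\colon\mathbb R\to[0,\infty)$, some $h\in\mathcal F+\mathbb R$ satisfies $\varphi(f)/\Gamma\le h\le\varphi(f)$.

**Theorem 8.1.** *(a) Every $\Gamma$-stable class is $\frac54\Gamma$-coarsenable. (b) Every $C$-coarsenable class is $4C^2$-stable.*

Classes that bound a weighted $\ell_p$-norm of the differences $f(x)-f(y)$ are 1-stable. This covers total-variation and first-order Sobolev classes on any graph.

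Second-order smoothness behaves differently. Let $\mathcal F$ consist of the $[-1,1]$-valued functions with 1-Lipschitz derivative on $[-1,1]$, restricted to the grid $\{j/m:|j|\le m\}$. Take $f(x)=x$ and $\varphi=\max(0,\cdot)$. Then $h$ vanishes at $-1/m$ and at $0$, so $h(1/m)\le m^{-2}$. This forces $\Gamma\ge m$, and the price of coarsening is at least $\sqrt m/2$.

*Proof of (a).* We apply Lemma 3.1 with $\mathcal A=\mathcal F$ and $v(q)=1/z$, taking $b(q,f)$ to be the first expression in (3). Given $H,\lambda,f$ as in (5), put

$$K=\tfrac{16}{25}H,\qquad \delta(x,y)=\tfrac25\lambda\max\{0,f(x)-f(y)\}.$$

For $q$ supported on $\{x,y\}$ with $e(x)\le e(y)$, we then have

$$\mathbb E_qK\le\frac{16}{25z}+\frac{8\,c(q)}{5z}\,\delta(x,y). \tag{11}$$

In particular $K\le\frac{16}{25e}$. So whenever $K(x)>0$, there is $r(x)\in(0,\frac2{5e(x)}]$ with $\phi_{e(x)}(r(x))=K(x)$. Set

$$g(y)=\max\Big\{0,\ \max_{x:K(x)>0}\big(r(x)-\delta(x,y)\big)\Big\}.$$

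We claim that $K(y)\le\phi_p(g(y))$, where $p=e(y)$. Let $s=p\,g(y)$.

- If $s<\frac25$, then $\phi_p$ increases on $[0,g(y)]$. The claim follows because either $K(y)\le0$ or $r(y)\le g(y)$.
- If $s\in[\frac25,\frac85]$, the claim follows from (6).
- If $s>\frac85$, take a maximizing $x$, and put $r=r(x)$, $\ell=\delta(x,y)$, and $z=\frac8{5r}$. Then $e(x)<z<p$ and $\phi_z(r)=\frac{16}{25z}$. Apply (11) to the cell on $\{x,y\}$ with score $z$. Since $\phi$ is affine in the score, this gives
 $$K(y)\le\phi_p(r)+r\ell(p-z)=\phi_p(g(y))-\ell\big(s-\tfrac25\big)\le\phi_p(g(y)).$$

By construction, $g$ is a nonnegative, nondecreasing, $\frac25\lambda$-Lipschitz function of $f$. Stability gives $h\in\frac25\lambda\mathcal F+\mathbb R$ with $g/\Gamma\le h\le g$. (If $\lambda=0$, take $h=g$.) Therefore

$$K\le2g-eg^2\le2\Gamma h-eh^2\le2\Gamma h(1-ew)+\Gamma^2ew^2 .$$

Taking expectations gives $\mathbb EH\le\frac{25}{16}\Gamma^2V_1(w)+\frac54\Gamma\lambda B_1(w)$, as Lemma 3.1 requires. ∎

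*Proof of (b).* Fix $f$ and $\varphi$. Since $\mathcal F+\mathbb R$ is closed, we may assume $\varphi>0$, by adding a constant that tends to zero. Choose $\lambda$ so that $u=\lambda\varphi(f)\ge2$, and let $e=1/u$.

***Step 1 (A lower bound for all partitions).*** For any $P$ and $\mathcal S$,

$$I_1(\bar w,u)=\mathbb Eu-V_1(\mathcal S),\qquad I_1(\bar w,\lambda f-u)=-\sum_S\frac{P(S)}{e(S)}\operatorname{Cov}_{q_S}(e,\lambda f-u)\ge0 .$$

The inequality holds because $e$ is a nonincreasing function of $f$ and $\lambda f-u$ is a nondecreasing one. Adding the two expressions gives $\mathbb Eu\le V_1(\mathcal S)+\lambda B_1(\mathcal S)$.

***Step 2 (Transfer to weights).*** By coarsenability,

$$\mathbb Eu\le\inf_{w:\,\mathbb E[ew]=1}\big(C^2V_1(w)+C\lambda B_1(w)\big)=\max_{g\in C\lambda\mathcal F+\mathbb R}\mathbb E\Big[g-\frac{g^2}{4C^2u}\Big].$$

For the equality, exchange the infimum with the maximum over the compact set $\mathcal F$. Then minimize the quadratic in $w$, with the constant part of $g$ as the Lagrange multiplier for normalization.

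***Step 3 (One function for all $P$).*** Let $\psi_g=g-g^2/(4C^2u)-u$, which is concave in $g$. For every full-support $P$, Step 2 gives a $g$ with $\mathbb E_P\psi_g\ge0$.

Wherever $\psi_g\ge0$, we have $u\le g\le4C^2u$. So each of these $g$ is bounded at some point, and its oscillation is at most $2C\lambda$. Hence they all lie in one compact convex subset of $C\lambda\mathcal F+\mathbb R$. By continuity in $P$ and the minimax theorem, a single $g$ has $\psi_g\ge0$ everywhere.

The function $h=g/(4C^2\lambda)$ then lies in $\mathcal F+\mathbb R$ and satisfies $\varphi(f)/(4C^2)\le h\le\varphi(f)$. ∎

**Remark 8.2.** Stability is also necessary for estimating $\tau$ over $\mathcal F\times\mathcal F$ with a shared partition. The proof of (b) uses only scores $e\le\frac12$. For these, adding the control weights $w_0=1/e_0$ introduces no bias and at most doubles $V_1(w)$. Conversely, (a) applies to $\tau$ if each arm has its own partition. For a shared partition, we have proved a bounded price only for the models of Theorem 4.1, and we leave open whether stability alone suffices.

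## References

- [AK21] T. Armstrong and M. Kolesár. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 2021.
- [BD59] A. Beurling and J. Deny. Dirichlet spaces. *PNAS*, 1959.
- [CDF+26] O. Clivio, A. D'Amour, A. Franks, D. Bruns-Smith, C. Holmes, and A. Feller. Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811, 2026.
- [Coc68] W. Cochran. The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics*, 1968.
- [DK24] P. Dworczak and A. Kolotilin. The persuasion duality. *Theoretical Economics*, 2024.
- [DLM90] D. Donoho, R. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 1990.
- [Don94] D. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.
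- [Kal20] N. Kallus. Generalized optimal matching methods for causal inference. *JMLR*, 2020.
- [KCW25] A. Kolotilin, R. Corrao, and A. Wolitzky. Persuasion and matching: Optimal productive transport. *Journal of Political Economy*, 2025.
- [KG11] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.
- [KMZ24] A. Kalavasis, A. Mehrotra, and M. Zampetakis. Smaller confidence intervals from IPW estimators via data-dependent coarsening. *COLT*, 2024. arXiv:2410.01658.
- [KTK80] M. Kozlov, S. Tarasov, and L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 1980.
- [McS34] E. McShane. Extension of range of functions. *Bulletin of the AMS*, 1934.
- [MDWB23] W. Mou, P. Ding, M. Wainwright, and P. Bartlett. Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023.
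- [ON26] X. Ou and R. Nabi. Coarsening bias from variable discretization in causal functionals. arXiv:2602.22083, 2026.
- [Ros91] P. Rosenbaum. A characterization of optimal designs for observational studies. *JRSS B*, 1991.
- [RR84] P. Rosenbaum and D. Rubin. Reducing bias in observational studies using subclassification on the propensity score. *JASA*, 1984.
- [WZ16] L. Wang and X.-H. Zhou. Robust estimation of propensity score weights via subclassification. arXiv:1602.06366, 2016.
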